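# The Sample Complexity of Selecting the Asymptotically Best Causal Effect Identification Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples are needed to find, among $K$ identification formulas for a causal effect, the one with the smallest cost-adjusted asymptotic variance, when nuisance functions are learned at rate $n^{-\nu}$. For gaps $\Delta_k$ and error probability $\delta$, Malek and Chiappa stated a bound of order $\sum_k\Delta_k^{-\beta}\log^{\beta}(K/(\delta\Delta_k))$, where $\beta=\max\{2,1/(2\nu)\}$. We show that, under their assumptions, no algorithm attains it when $\nu<1/2$: the correct order is $\sum_k\Delta_k^{-1/\nu}\log(1/\delta)$. We then give conditions under which their bound can be beaten. If the formula is smooth and the nuisance learner works for every covariate distribution, the complexity is $\sum_k\Delta_k^{-2}\log(1/\delta)$, as with known nuisance functions, plus a term that does not depend on $\delta$. This holds for every $\nu>0$, with a black-box learner that may fail half of the time. All our upper bounds are matched by lower bounds for adjustment formulas, up to an iterated logarithm.

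## 1 Introduction

A causal effect can often be identified in several ways, for example through different adjustment sets or through the frontdoor criterion. The resulting estimators differ in precision and in the cost of the variables they need, and the causal graph does not in general determine which is best. Malek and Chiappa [18] proposed to decide by sequential sampling, with one bandit arm for each formula.

Their Theorem 1 states that the plug-in estimator of the asymptotic variance has an error quadratic in the nuisance error. Let $\bar\Delta_k$ be the larger of the gap of arm $k$ and the error tolerance. For sub-Gaussian influence functions and nuisance rate $n^{-\nu}$, their Theorem 3 deduces the sample complexity

$$
O\Big(\sum_{k=1}^K \bar\Delta_k^{-\beta}\log^{\beta}\frac{K}{\delta\bar\Delta_k}\Big),\qquad \beta=\max\Big\{2,\frac1{2\nu}\Big\}. \tag{1}
$$

They leave open both lower bounds and the adaptation of optimal best-arm algorithms to this problem [18, Appendix B].

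We determine the sample complexity in four settings, defined in Section 2. Setting I is that of [18]. The others assume that the formula is *closed* (its nuisance functions determine the first-order bias of the plug-in variance), that the learner is *distribution-free*, or both. Up to an iterated logarithm, the complexity is $\sum_kN_k(\bar\Delta_k,\delta)$, with $N_k$ given by the following table.

| Setting | Formula | Learner is valid for | $N(\gamma,\delta)$ |
|---|---|---|---|
| I | Lipschitz | the data distribution | $\gamma^{-1/\nu}\log(e/\delta)$ |
| II | closed | the data distribution | $\gamma^{-\beta}\log(e/\delta)$ |
| III | smooth | every covariate distribution | $\gamma^{-2}\log(e/\delta)+H_\nu(\gamma)$ |
| IV | closed | every covariate distribution | $\gamma^{-2}\log(e/\delta)+\gamma^{-\beta}$ |

Here

$$
H_\nu(\gamma)=\begin{cases}\gamma^{-2},&\nu>1/4,\\ \gamma^{-2}\log^2(e/\gamma),&\nu=1/4,\\ \gamma^{-(1/\nu-2)},&\nu<1/4.\end{cases}
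$$

These results compare with Eq. (1) as follows.

1. **Extra assumptions are necessary.** Eq. (1) is false in Setting I. At $\nu=1/4$, for example, there are models in which every algorithm needs order $\Delta^{-4}$ samples instead of $\Delta^{-2}$.
2. **Under them, Eq. (1) can be improved.** Our bound is smaller in Settings II and IV for every $\nu$, and in Setting III for $\nu\ge1/4$. It has no $\log K$ factor and is linear in $\log(1/\delta)$. In Setting III with $\nu<1/4$, the exponent $\beta$ is unattainable.
3. **Slow nuisance rates need not raise the price of confidence.** In Settings III and IV, the coefficient of $\log(1/\delta)$ is $\sum_k\bar\Delta_k^{-2}$ for every $\nu>0$. The condition $\nu\ge1/4$ of [18] is therefore not needed for this term.

Our main tool runs the learner on simulated labels to grow a tree of candidate nuisance functions, and then removes the bias of the variance estimate along the branches of the tree.

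### 1.1 Related Work

Graphical criteria for comparing adjustment sets are given in [11, 19]. Gupta et al. [10] study adaptive data collection with nuisance functions, measured by the error of the final estimate instead of the cost of certifying the best formula. First-order bias correction for the variance of an influence function is known; see Ji et al. [14] and the references there. Our estimators in Settings I and II are the standard plug-in and one-step estimators.

The closest work to our estimator for Setting III is on balancing weights [12], in particular Gu et al. [9] and Gu [8]. They remove first-order nuisance error in partially linear models and for linear functionals. Fitting the weights across two folds, as we do, appears in [8]. These methods optimize over a given function class with controlled local Rademacher complexity. Given a class of suitable entropy, their bounds would yield essentially our remainder for those targets. We are given no class, only a learning algorithm with a constant-probability guarantee at the true function.

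Building a cover from a learner's outputs on artificial labelings is an idea of Hopkins et al. [13] in PAC learning. We combine it with the localization of Le Cam [17] and Birgé [2], and with chaining [5]. There is no conflict with structure-agnostic lower bounds [1], where one receives a fitted function and cannot rerun the learner.

Our bandit algorithm adapts median elimination [6] and exponential-gap elimination [4, 15] to arms with different estimation costs. The lower bounds use change of measure [16] and the $\chi^2$ method for sparse mixtures, as in [3].

## 2 Setting

### 2.1 The Selection Problem

Formula $k\in[K]$ has an asymptotically linear estimator with uncentered influence function $\psi_k$ and nuisance function $\eta_k$. Its asymptotic variance is $\sigma_k^2=\operatorname{var}[\psi_k(W,\eta_k)]$, where $W\sim P_k$ collects the variables it uses. An observation costs $c_k$. We scale the costs so that $c_k\le1$ and $V_k:=c_k\sigma_k^2\le1$.

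In each round, the investigator chooses an arm $k$, observes a new independent draw from $P_k$, and decides whether to stop. Fix a minimizer $k^*$ of $V_k$ and a tolerance $\epsilon\in[0,1]$. An algorithm is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, it stops and returns $\hat k$ with $V_{\hat k}\le V_{k^*}+\epsilon$.

Let $\Delta_k=V_k-V_{k^*}$ for $k\ne k^*$ and $\Delta_{k^*}=\min_{k\ne k^*}\Delta_k$. We assume that $\bar\Delta_k:=\max\{\Delta_k,\epsilon\}$ is positive.

### 2.2 Formulas and Nuisance Learners

We now drop the arm index. The constants $L\ge1$, $\kappa\in(0,1/2)$ and $\nu\in(0,1/2]$ are known.

**Lipschitz Formula.** A formula is *Lipschitz* if $\mathbb E[\psi(W,\eta)^4]\le L$ and $|\psi(w,\eta')-\psi(w,\eta)|\le L\|\eta'-\eta\|$ for all $w,\eta'$, for some norm on nuisance functions.

**Smooth Formula.** Suppose that $W$ determines a covariate $Z$, indicators $S_j\in\{0,1\}$ and labels $T_j\in[0,1]$ for $j\in[d]$, and that

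$$
\pi_j(z):=\mathbb P(S_j=1\mid Z=z)\ge\kappa,\qquad \eta_j(z)=\mathbb E[T_j\mid S_j=1,Z=z]\in[\kappa,1-\kappa].
$$

The formula is *smooth* if

$$
\sigma^2=G\big(\mathbb E[F_1(W,\eta(Z))],\dots,\mathbb E[F_{d'}(W,\eta(Z))]\big)
$$

for a known $L$-Lipschitz function $G$ and known functions $F_i$. Each $F_i(w,\cdot)$ is twice continuously differentiable on $[\kappa,1-\kappa]^d$, with all derivatives of order $0$, $1$ and $2$ bounded by $L$.

**Closed Formula.** For $F\in\{F_1,\dots,F_{d'}\}$, define

$$
\omega_j(z)=\mathbb E[\partial_jF(W,\eta(z))\mid Z=z]/\pi_j(z).
$$

A smooth formula is *closed* if, for each $F$ and $j$, we have $\omega_j(z)=\Omega_j(\eta(z))$ for a known $L$-Lipschitz function $\Omega_j$ bounded by $L$.

Both families of formulas considered in [18] fit these definitions when the outcome is bounded.

**Proposition 1.** *Let $X\in\{0,1\}$ and $Y\in[0,1]$. Suppose that $e(z)=\mathbb P(X=1\mid Z=z)$ and $\mu_x(z)=\mathbb E[Y\mid X=x,Z=z]$ lie in $[\kappa,1-\kappa]$. Then the adjustment formula, with the augmented inverse probability weighted (AIPW) estimator, and the frontdoor formula, with the estimator of [7], are smooth with $\eta=(e,\mu_0,\mu_1)$. They are closed if $Y$ is binary, or if $\mathbb E[Y^2\mid X=x,Z]$ for $x=0,1$ is added to $\eta$ (with $\kappa^2$ in place of $\kappa$).*

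**Learner Valid for the Data Distribution.** For every $m$, given $m$ draws of $W$, the learner returns $\hat\eta$ with $\|\hat\eta-\eta\|\le Lm^{-\nu}$ with probability at least $7/8$. The norm is that of the Lipschitz condition in Setting I, and the $L^2(P)$ norm in Setting II.

**Distribution-Free Learner.** For each $j$ there is a procedure $\mathcal A_j$ with the following property, for every $m$ and every finitely supported covariate distribution $Q$. Given $m$ independent pairs with $Z'\sim Q$ and $T'\mid Z'\sim\operatorname{Bernoulli}(\eta_j(Z'))$, it returns $f$ with $\|f-\eta_j\|_{L^2(Q)}\le Lm^{-\nu}$ with probability at least $1/2$. Nothing is assumed about its output on other inputs.

For example, suppose that $\eta_j$ lies in a class with sup-norm $\rho$-nets of log-cardinality $O(\rho^{-p})$, where $p>0$. The excess square loss of a candidate $f$ is bounded, has mean $\|f-\eta_j\|_{L^2(Q)}^2$, and has variance at most four times its mean. By Bernstein's inequality and a union bound, least squares over the net has squared error $O(\rho^2+\rho^{-p}/m)$. Taking $\rho=m^{-1/(p+2)}$ gives a distribution-free learner with $\nu=1/(p+2)$.

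Logarithmic factors in a learner's rate can be absorbed by decreasing $\nu$ slightly. This does not change our bounds in Settings II–IV when $\nu>1/4$.

Different arms may have different settings and rates $\nu_k$. Throughout, $C$ and $c$ denote positive constants that depend only on $L,\kappa,d,d'$ and the set of rates.

## 3 Confidence Sequences for the Asymptotic Variance

### 3.1 The Plug-in Estimator Has First-Order Bias

Write $\psi=\psi(W,\eta)$ and $\hat\psi=\psi(W,\hat\eta)$. The proof of [18, Theorem 1] equates $\mathbb E_n[(2\psi-\mathbb E_n[\hat\psi+\psi])^2]$ with $\mathbb E_n[(\psi-\hat\psi)^2]$. At $\hat\eta=\eta$, the first quantity is four times the empirical variance of $\psi$ and the second is zero.

The conclusion also fails. Let $X\sim\operatorname{Bernoulli}(1/3)$ and let $Y$ be an independent uniform sign. With zero outcome regressions and a constant propensity estimate $\hat e$, the AIPW score has variance $1/(3\hat e^2)+2/(3(1-\hat e)^2)$. Its derivative at $\hat e=1/3$ is $-27/2$. Neyman orthogonality of the mean of $\psi$ thus does not extend to its variance.

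### 3.2 An Estimator Based on Simulated Labels

Consider Setting III or IV. Replacing $\nu$ by $\min\{\nu,1/3\}$ changes the bounds below only by constants, so we assume $p:=1/\nu-2\ge1$. For observations $W_1,\dots,W_n$ with $n\ge2$, and a confidence parameter $t\ge1$, define

$$
\|h\|_n^2=\frac1n\sum_ih(Z_i)^2,\qquad l_0=\lceil\nu\log_2n\rceil,\qquad J=\Big\lceil\frac{\log_2n}{\max\{p,2\}}\Big\rceil,\qquad r=C_0\Big(n^{-\nu}+\sqrt{t/n}\Big).
$$

The constant $C_0\ge1$ is fixed in Lemma 2. Note that $l_0\le J$ and $2^{-l_0}\le r$. Also set

$$
m_l=\lceil(L2^l)^{1/\nu}\rceil,\qquad M_l=\big\lceil4(t+l)\exp(16m_l4^{-l}/\kappa)\big\rceil.
$$

**Algorithm 1: Variance estimation**

1. *Trees.* For each $j$, grow a tree of functions on $\{Z_1,\dots,Z_n\}$, with levels $\mathcal T_{j,0},\dots,\mathcal T_{j,J}$. The root is the constant $1/2$. A node $f$ at level $l-1$ receives $M_l$ independent children. To generate a child, draw $m_l$ covariates from the empirical distribution, give each drawn covariate $z$ a $\operatorname{Bernoulli}(f(z))$ label, run $\mathcal A_j$, and clip the output to $[\kappa,1-\kappa]$.

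2. *Pilot.* Draw independent fair coins $\xi_i\in\{0,1\}$. Let $\hat\eta_j$ minimize $\sum_i\xi_iS_{ij}(T_{ij}-f(Z_i))^2$ over $f\in\mathcal T_{j,l_0}$.

3. *Weights.* For each $F\in\{F_1,\dots,F_{d'}\}$ and each $j$, define
$$
\Lambda_j(w;h)=\frac2n\sum_i\big[\xi_i\,\partial_jF(W_i,\hat\eta(Z_i))-(1-\xi_i)S_{ij}w_i\big]h(Z_i).
$$
   - In Setting IV, set $w_{ij}=\Omega_j(\hat\eta(Z_i))$.
   - In Setting III, consider the branches $f_0,\dots,f_J$ with $\|f_l-f_{l-1}\|_n\le3\cdot2^{-l}$ for all $l$ and $\|f_J-\hat\eta_j\|_n\le2r$. Let $\mathcal H_j$ consist of $0$ and the corresponding differences $f_J-\hat\eta_j$. Choose $w_j=(w_{ij})_i\in[-L/\kappa,L/\kappa]^n$ to minimize $\max_{h\in\mathcal H_j}|\Lambda_j(w_j;h)|$.

4. *Estimate.* For each $F$, compute
$$
\hat\theta_F=\frac2n\sum_i\xi_iF(W_i,\hat\eta(Z_i))+\frac2n\sum_{i,j}(1-\xi_i)S_{ij}w_{ij}\big(T_{ij}-\hat\eta_j(Z_i)\big)
$$
and clip it to $[-L,L]$. Return $\hat\sigma^2=G(\hat\theta_{F_1},\dots,\hat\theta_{F_{d'}})$.

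Ties are broken by a fixed rule that depends only on the objective being minimized. The learner never sees a real label, and $m_l$ may be much larger than $n$.

Define the remainder $R(n)=n^{-2\nu}$ in Setting IV. In Setting III, define

$$
R(n)=\begin{cases}n^{-1/2},&\nu>1/4,\\ n^{-1/2}\log(en),&\nu=1/4,\\ n^{-\nu/(1-2\nu)},&\nu<1/4.\end{cases}
$$

**Theorem 1.** *In Settings III and IV, with probability at least $1-Ce^{-t}$, Algorithm 1 satisfies*

$$
|\hat\sigma^2-\sigma^2|\le C\Big(\sqrt{t/n}+R(n)\Big).
$$

To obtain a confidence sequence at level $\alpha$, recompute the estimate at $n=2^i$ with $t=\log(Ci^2/\alpha)$, and keep it until the next update. A union bound gives the following.

**Corollary 1.** *With probability at least $1-\alpha$, simultaneously for all $n\ge2$,*

$$
|\hat\sigma_n^2-\sigma^2|\le C\Bigg(\sqrt{\frac{\log(e/\alpha)+\log\log(en)}{n}}+R(n)\Bigg).
$$

The bandit algorithm uses the following form, which covers all four settings.

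**Proposition 2.** *For every $\gamma,\alpha\in(0,1]$, there is an estimator $\mathrm{Est}_k(\gamma,\alpha)$ that uses at most $CN_k(\gamma,\alpha)$ samples and is within $\gamma$ of $V_k$ with probability at least $1-\alpha$.*

## 4 The Bandit Algorithm

Classical elimination algorithms halve the number of arms in each stage. Here the cost of an estimate can differ polynomially between arms, so we halve the total cost instead.

In a subroutine called with parameters $(\gamma,\alpha)$, the *price* of a set of arms is $N(U)=\sum_{k\in U}N_k(\gamma,\alpha)$. We write $\gamma_i=\gamma/(8i^2)$ and $\alpha_i=\alpha/(10i^2)$. Every call to $\mathrm{Est}$ uses new samples.

**Select$(\mathcal S,\gamma,\alpha)$.** Set $U_1=\mathcal S$. For $i=1,2,\dots$, while $U_i\neq\emptyset$:

1. Sort $U_i$ in increasing order of $\mathrm{Est}_k(\gamma_i,\alpha_i)$.
2. Take the shortest initial segment with price at least $N(U_i)/2$.
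3. Make its last arm a *finalist*, and estimate that arm again with parameters $(\gamma_i,\alpha_i)$. The other arms of the segment form $U_{i+1}$.

Return the finalist with the smallest second estimate.

**Prune$(\mathcal S,\bar V,\gamma,\alpha)$.** Set $U_1=\mathcal S$. For $i=1,2,\dots$:

1. Delete from $\mathcal S$ each $k\in U_i$ with $\mathrm{Est}_k(\gamma,\alpha_i)>\bar V$.
2. Let $U_{i+1}$ contain the undeleted arms of $U_i$ whose individual price is below $N(U_i)/4$.
3. If $U_{i+1}=\emptyset$ or $N(U_{i+1})>N(U_i)/2$, return $\mathcal S$.

**Algorithm 2: Price-weighted elimination.** Set $\mathcal S=[K]$. For $s=1,2,\dots$, with $\delta_s=\delta/(10s^2)$:

1. Set $a=\mathrm{Select}(\mathcal S,2^{-s},\delta_s)$. If $2^{-s}\le\epsilon$, return $a$.
2. Set $\bar V=\mathrm{Est}_a(2^{-s},\delta_s)+2\cdot2^{-s}$.
3. Set $\mathcal S=\mathrm{Prune}(\mathcal S,\bar V,2^{-s},\delta_s)$. If $|\mathcal S|\le1$, return its element (any arm if it is empty).

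Our main result is the following.

**Theorem 2.** *Suppose that each arm is in one of Settings I–IV. Then, with probability at least $1-\delta$, Algorithm 2 returns an arm $\hat k$ with $V_{\hat k}\le V_{k^*}+\epsilon$ after at most*

$$
C\sum_{k=1}^KN_k\Big(\bar\Delta_k,\frac{\delta}{\log(e/\bar\Delta_k)}\Big)
$$

*samples. In particular, for smooth formulas with distribution-free learners, the bound is*

$$
C\sum_{k=1}^K\Bigg(\frac{\log(e/\delta)+\log\log(e/\bar\Delta_k)}{\bar\Delta_k^2}+H_{\nu_k}(\bar\Delta_k)\Bigg).
$$

*If these formulas are closed, $H_{\nu_k}(\bar\Delta_k)$ can be replaced by $\bar\Delta_k^{-1/(2\nu_k)}$.*

## 5 Lower Bounds

The next theorem shows that every term of the table is necessary, for every vector of small gaps, even when the investigator knows the model.

**Theorem 3.** *Assign a setting and a rate $\nu_k\in(0,1/2]$ to each of $K\ge2$ arms. There are constants $c,\Delta_0>0$ and a family $\mathcal M$ of causal Bayesian networks with the following properties.*

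*(a) In every member of $\mathcal M$, the arms are AIPW estimators of the same effect, based on $K$ valid adjustment sets of equal cost. Each arm satisfies the assumptions of its setting, with learners and constants that are the same throughout $\mathcal M$.*

*(b) For all $\Delta_2,\dots,\Delta_K\in(0,\Delta_0]$, some member $P^0$ has best arm $1$ and these gaps, and satisfies the following. Let $\delta\le0.1$ and $\epsilon<\Delta_1=\min_{k\ge2}\Delta_k$. If an algorithm is $(\epsilon,\delta)$-PAC on $\mathcal M$ and stops within $B$ samples with probability at least $3/4$ under $P^0$, then*

$$
B\ge c\sum_{k=1}^KN_k(\Delta_k,\delta).
$$

By Markov's inequality, the expected number of samples obeys the same bound with $c/4$ in place of $c$.

Theorems 2 and 3 differ only by the iterated logarithm. They agree up to constants whenever $\delta\le1/\log(e/\Delta_1)$. They also agree for all $\delta\le0.1$ in Setting III with $\nu\le1/4$ and in Setting IV with $\nu<1/4$.

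**Corollary 2.** *For every $\nu<1/2$, there is a model satisfying the assumptions of [18, Theorem 3] on which no $(\epsilon,\delta)$-PAC algorithm attains Eq. (1) with a constant uniform over the model.*

## 6 Conclusion

We have determined, up to an iterated logarithm, how nuisance learning rates affect the cost of selecting an identification formula. If the learner is only valid for the data distribution, the nuisance cost multiplies $\log(1/\delta)$. If it is distribution-free and the formula is smooth, the two costs add.

Several limitations remain. Algorithm 1 calls the learner exponentially many times, so the results for Settings III and IV concern samples and not computation. Settings II–IV assume bounded labels and do not cover the nested regression functions of longitudinal formulas. The lower bounds are worst-case over models with the given rates, and require $\epsilon$ to be smaller than every gap. Their adjustment sets are valid because of restrictions on the distribution, and a particular causal graph may make the problem easier.

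## A Delayed Proofs

### A.1 Proofs from Section 2

*Proof of Proposition 1.* Take $(S_j,T_j)=(1,X)$, $(1-X,Y)$ and $(X,Y)$. The AIPW score

$$
\psi=\mu_1(Z)-\mu_0(Z)+\frac{X(Y-\mu_1(Z))}{e(Z)}-\frac{(1-X)(Y-\mu_0(Z))}{1-e(Z)}
$$

is smooth in $\eta(Z)$ on the cube, so we can use $F_1=\psi$ and $F_2=\psi^2$.

For the frontdoor formula, write $p_x=\mathbb P(X=x)$, $e_1=e$, $e_0=1-e$ and $m_{xx'}=\mathbb E[\mathbb 1\{X=x\}\mu_{x'}(Z)]$. By Bayes' rule, the score of [7], as displayed in [18, Appendix A.3], is

$$
\begin{aligned}
\psi={}&(Y-\mu_X(Z))\frac{p_X}{e_X(Z)}\Big(\frac{e_1(Z)}{p_1}-\frac{e_0(Z)}{p_0}\Big)+\frac{m_{1X}}{p_1}-\frac{m_{0X}}{p_0}\\
&+\Big(\frac X{p_1}-\frac{1-X}{p_0}\Big)\sum_{x'}p_{x'}\Big(\mu_{x'}(Z)-\frac{m_{Xx'}}{p_X}\Big).
\end{aligned}
$$

This is a finite linear combination of known functions $f_i(X,Y,\eta(Z))$ that are affine in $Y$ and smooth in $\eta(Z)$. The coefficients are smooth in the moments $p_x\ge\kappa$ and $m_{xx'}$. Hence $\sigma^2$ is a smooth function of these moments, the $\mathbb E[f_i]$ and the $\mathbb E[f_if_{i'}]$. For both formulas, composing with the projection onto a box containing the moments gives a globally Lipschitz $G$.

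Every $F$ used above is a polynomial of degree at most two in $Y$, with coefficients depending on $X$ and smoothly on $\eta(Z)$. Moreover, $\pi_j\in\{1,e,1-e\}$. Thus $\omega_j$ is a known smooth function of $e$, $\mu_x$ and $\mathbb E[Y^2\mid X=x,Z]$. The last of these lies in $[\kappa^2,1-\kappa]$, and equals $\mu_x$ when $Y$ is binary. $\square$

### A.2 Proofs from Section 3

Let $\mathcal F$ be the $\sigma$-field generated by the covariates and the trees. The trees use only the covariates and auxiliary randomness. Given $\mathcal F$, the $W_i$ and $\xi_i$ are therefore independent, with $W_i\sim P(\cdot\mid Z_i)$.

We use Hoeffding's inequality in the following form. Let $h$ be $\mathcal F$-measurable. Suppose that, given $\mathcal F$, the variables $U_i$ are independent and centered with $|U_i|\le C|h(Z_i)|$. Then, with conditional probability at least $1-2e^{-x}$,

$$
\Big|\frac1n\sum_iU_i\Big|\le C\|h\|_n\sqrt{x/n}. \tag{2}
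$$

**Lemma 1.** *Fix $j$, and let $D_l=\log|\mathcal T_{j,l}|+t+l$. Then $D_l\le C(2^{lp}+t)$. With probability at least $1-e^{-t}$, the tree has a branch $f_0^*,\dots,f_J^*$ with $\|f_l^*-\eta_j\|_n\le2^{-l}$ for all $l$.*

*Proof.* We have $m_i4^{-i}\le C2^{ip}$ and $\sum_{i\le l}\log(t+i)\le l\log t+l^2\le2l^2+t$. Since $p\ge1$, summing $\log M_i$ over $i\le l$ proves the first claim.

For the second claim, condition on the covariates. The root is within distance $1$ of $\eta_j$. Suppose that a node $f$ at level $l-1$ satisfies $\|f-\eta_j\|_n\le2^{-(l-1)}$. Let $\mathsf P_f$ be the law of the simulated data used for one of its children, and let $\mathsf P_\eta$ be this law with $\eta_j$ in place of $f$. The binary relative entropy satisfies $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$, so

$$
\mathrm{KL}(\mathsf P_\eta\|\mathsf P_f)\le\frac{2m_l}{\kappa}\|f-\eta_j\|_n^2\le\frac{8m_l4^{-l}}\kappa.
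$$

Let $E$ be the event that the child is within $2^{-l}$ of $\eta_j$. Clipping cannot increase this distance. The learner's guarantee for the empirical covariate distribution therefore gives $\mathsf P_\eta(E)\ge1/2$. By data processing,

$$
\mathrm{KL}(\mathsf P_\eta\|\mathsf P_f)\ge\tfrac12\log(1/\mathsf P_f(E))-\log2.
$$

Hence $\mathsf P_f(E)\ge\frac14\exp(-16m_l4^{-l}/\kappa)$, and all $M_l$ children fail with probability at most $e^{-t-l}$. Follow the first successful child at each level, and sum the failure probabilities over $l\ge1$. $\square$

**Lemma 2.** *If $C_0$ is large enough, then with probability at least $1-Ce^{-t}$ the branches of Lemma 1 exist and $\|\hat\eta_j-\eta_j\|_n\le r$ for all $j$.*

*Proof.* For $f\in\mathcal T_{j,l_0}$, consider

$$
\xi_iS_{ij}\big[(T_{ij}-f(Z_i))^2-(T_{ij}-\eta_j(Z_i))^2\big].
$$

Its absolute value is at most $2|f-\eta_j|(Z_i)$, and its conditional mean is $\pi_j(Z_i)(f-\eta_j)^2(Z_i)/2$. Apply Eq. (2) to the centered variables with $x=D_{l_0}$, and take a union bound over $f$.

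Put $y=\|\hat\eta_j-\eta_j\|_n$. Comparing the empirical losses of $\hat\eta_j$ and $f_{l_0}^*$ gives

$$
\frac\kappa2y^2-Cy\sqrt{D_{l_0}/n}\le\frac12 4^{-l_0}+C2^{-l_0}\sqrt{D_{l_0}/n}.
$$

Thus $y\le C(2^{-l_0}+\sqrt{D_{l_0}/n})$. Since $\nu p=1-2\nu$, Lemma 1 gives $\sqrt{D_{l_0}/n}\le C(n^{-\nu}+\sqrt{t/n})$. The pilot does not depend on $C_0$, so we can take $C_0$ to be the resulting constant. $\square$

**Lemma 3.** *Let $t\le n$. With probability at least $1-Ce^{-t}$, for every $F$ and $j$,*

$$
|\Lambda_j(w_j;\eta_j-\hat\eta_j)|\le C\Big(\sqrt{t/n}+R(n)\Big).
$$

*Proof.* Because $2\nu=2/(p+2)\ge1/\max\{p,2\}$ and $t\le n$, in both settings we have

$$
r^2\le C\Big(\sqrt{t/n}+R(n)\Big). \tag{3}
$$

Define the linear functional

$$
\Gamma_j(h)=\frac2n\sum_i\big[\xi_i\,\partial_jF(W_i,\eta(Z_i))-(1-\xi_i)S_{ij}\omega_j(Z_i)\big]h(Z_i).
$$

Given $\mathcal F$, the bracketed variables are bounded and independent. They are centered by the definition of $\omega_j$. Hence Eq. (2) applies to $\Gamma_j(h)$ for each $\mathcal F$-measurable $h$. Below we intersect the resulting events with the event of Lemma 2.

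Let $w_i^*=\omega_j(Z_i)$. The bound on the second derivatives of $F$ and the Cauchy–Schwarz inequality give, for all $h$,

$$
|\Lambda_j(w^*;h)-\Gamma_j(h)|\le Cr\|h\|_n. \tag{4}
$$

**Setting IV:** Since $\Omega_j$ is Lipschitz, Eq. (4) also holds with $w_j$ in place of $w^*$. Apply Eq. (2) with $x=D_{l_0}$ to all the functions $\eta_j-f$ with $f\in\mathcal T_{j,l_0}$. This gives $|\Gamma_j(\eta_j-\hat\eta_j)|\le Cr\sqrt{D_{l_0}/n}\le Cr^2$, and Eq. (3) finishes this case.

**Setting III:** Apply Eq. (2) with $x=2D_{l_0}$ to all differences of two nodes at level $l_0$. For each $l$, also apply it with $x=D_l$ to all differences between a node at level $l$ and its parent. The total failure probability is at most $Ce^{-t}$.

Every nonzero $h\in\mathcal H_j$ can be written as

$$
h=(f_{l_0}-\hat\eta_j)+\sum_{l=l_0+1}^J(f_l-f_{l-1}),
$$

where $\|f_{l_0}-\hat\eta_j\|_n\le2r+3\cdot2^{-l_0}\le5r$. Together with Eqs. (3) and (4), this yields

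$$
\begin{aligned}
\max_{h\in\mathcal H_j}|\Lambda_j(w^*;h)|&\le Cr^2+C\sum_{l=1}^J2^{-l}\sqrt{D_l/n}\\
&\le C\Big(r^2+\sqrt{t/n}+n^{-1/2}\sum_{l=1}^J2^{l(p/2-1)}\Big)\le C\Big(\sqrt{t/n}+R(n)\Big).
\end{aligned}
$$

The last sum is $O(1)$ for $p<2$, equals $J$ for $p=2$, and is $O(n^{1/2-1/p})$ for $p>2$.

Since $|w_i^*|\le L/\kappa$, the vector $w^*$ is feasible, so the minimizer $w_j$ obeys the same bound. The branch of Lemma 1 satisfies the constraints defining $\mathcal H_j$, so $f_J^*-\hat\eta_j\in\mathcal H_j$. Finally, $|\Lambda_j(w_j;\eta_j-f_J^*)|\le C2^{-J}\le CR(n)$. Adding these two contributions proves the lemma. $\square$

*Proof of Theorem 1.* If $t>n$, the claim follows from clipping. Otherwise, fix $F$ and let $\theta_F=\mathbb E[F(W,\eta(Z))]$. Expand $F(W_i,\cdot)$ around $\hat\eta(Z_i)$. On the event of Lemma 2, the estimate before clipping satisfies

$$
\begin{aligned}
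\hat\theta_F-\theta_F={}&\Big(\frac2n\sum_i\xi_iF(W_i,\eta(Z_i))-\theta_F\Big)+\sum_j\frac2n\sum_i(1-\xi_i)S_{ij}w_{ij}\big(T_{ij}-\eta_j(Z_i)\big)\\
&-\sum_j\Lambda_j(w_j;\eta_j-\hat\eta_j)+O(r^2).
\end{aligned}
$$

The first term is a centered average of bounded i.i.d. variables.

For the $j$th summand of the second term, condition on $\mathcal F$, on all the coins, on the $W_i$ with $\xi_i=1$, and on the $S_{ij}$ with $\xi_i=0$. These determine $w_j$. The terms of the inner sum are then independent, bounded and centered.

By Hoeffding's inequality, the first two terms are at most $C\sqrt{t/n}$ in absolute value, with probability at least $1-Ce^{-t}$. Lemma 3 and Eq. (3) bound the other two. Clipping cannot increase the error, and $G$ is Lipschitz, so the theorem follows. $\square$

*Proof of Proposition 2.* Since $c_k\le1$, it suffices to estimate $\sigma^2$. In Settings III and IV, apply Theorem 1 with $t=\log(C/\alpha)$ and $n=\lceil CN(\gamma,\alpha)\rceil$.

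In Settings I and II, fit $\hat\eta$ on $m$ samples and use $m$ further samples as follows.

In Setting I, compute the empirical variance of $\psi(W,\hat\eta)$. The empirical standard deviations of $\psi(W,\hat\eta)$ and $\psi(W,\eta)$ differ by at most $L\|\hat\eta-\eta\|$. By Chebyshev's inequality, the empirical variance of $\psi(W,\eta)$ is within $Cm^{-1/2}$ of $\sigma^2$ with probability at least $7/8$. The total error is thus at most $Cm^{-\nu}$ with probability at least $3/4$.

In Setting II, clip $\hat\eta$ to the cube and, for each $F$, average

$$
F(W,\hat\eta(Z))+\sum_j\Omega_j(\hat\eta(Z))S_j(T_j-\hat\eta_j(Z)).
$$

Given $\hat\eta$, Taylor's theorem shows that the bias is

$$
\sum_j\mathbb E\big[(\Omega_j(\hat\eta)-\Omega_j(\eta))\,\pi_j\,(\eta_j-\hat\eta_j)\big]+O(\|\hat\eta-\eta\|^2)=O(\|\hat\eta-\eta\|^2).
$$

After applying $G$, the error is at most $C(m^{-1/2}+m^{-2\nu})$ with probability at least $3/4$.

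Take $m=\lceil C\gamma^{-1/\nu}\rceil$ in Setting I and $m=\lceil C\gamma^{-\beta}\rceil$ in Setting II. By Hoeffding's inequality, the median of $\lceil8\log(e/\alpha)\rceil$ independent repetitions has the required guarantee. $\square$

### A.3 Proofs from Section 4

Each $N_k$ is an affine function of $\log(e/\alpha)$ with nonnegative coefficients, and $\gamma^2N_k(\gamma,\alpha)$ is nonincreasing in $\gamma$. Moreover, for $x,y\ge1$,

$$
N_k(\gamma/x,\alpha/y)\le x^{1/\nu_k}(1+\log y)N_k(\gamma,\alpha). \tag{5}
$$

In both subroutines, every stage $i$ that is executed has $N(U_i)\le2^{1-i}N(U_1)$. By Eq. (5), each call therefore uses at most $CN(U_1)$ samples. We call an estimate *accurate* if its error is within the requested accuracy.

**Lemma 4.** *With probability at least $1-\alpha$, Select returns an arm $a$ with $V_a\le\min_{k\in\mathcal S}V_k+\gamma$.*

*Proof.* At stage $i$ we require three events: a fixed best arm of $U_i$ has an accurate estimate, the arms with inaccurate estimates have price below $N(U_i)/2$, and the finalist's second estimate is accurate. Using Markov's inequality for the second event, the conditional failure probability is at most $4\alpha_i$. These probabilities sum to less than $\alpha$.

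On these events, the initial segment contains an accurately estimated arm. If it omits the best arm of $U_i$, then that accurately estimated arm precedes the best arm in the order. In either case,

$$
\min_{k\in\text{segment}}V_k\le\min_{k\in U_i}V_k+2\gamma_i.
$$

The sets $U_i$ eventually become empty, so some finalist is within $2\sum_i\gamma_i$ of the best arm of $\mathcal S$. The final comparison loses at most $2\gamma_1$ more. The total is $(\pi^2/24+1/4)\gamma<\gamma$. $\square$

**Lemma 5.** *Suppose that $k^*\in\mathcal S$ and $V_{k^*}+\gamma\le\bar V\le V_{k^*}+4\gamma$. Call $k$ near if $V_k\le V_{k^*}+5\gamma$, and far otherwise. With probability at least $1-\alpha$, the output $\mathcal S'$ of Prune satisfies:*

*(a) $k^*\in\mathcal S'$;*

*(b) the near arms of $\mathcal S'$ account for at least half of its price;*

*(c) if $|\mathcal S'|\ge2$, then $\mathcal S'$ contains at least two near arms.*

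*Proof.* At stage $i$ we require that $k^*$, if it belongs to $U_i$, has an accurate estimate, and that the arms with inaccurate estimates have price below $N(U_i)/4$. By Markov's inequality, the total failure probability is at most $5\sum_i\alpha_i<\alpha$. On these events, (a) is immediate.

A far arm survives a stage only if its estimate is inaccurate. The far survivors of stage $i$ therefore have total price below $N(U_i)/4$, and so they all belong to $U_{i+1}$. By induction, every undeleted far arm belongs to $U_{i+1}$.

If no far arm is left at the end, (b) and (c) hold. Otherwise, the last set $U_{i+1}$ is nonempty, so the stopping rule gives $N(U_{i+1})>N(U_i)/2$. Its near arms then have price above $N(U_i)/4$, which proves (b). Each of them has price below $N(U_i)/4$, which proves (c). $\square$

*Proof of Theorem 2.* In each round we require the conclusion of Lemma 4, an accurate estimate of $V_a$, and the conclusions of Lemma 5. As long as $k^*\in\mathcal S$, the first two imply the hypothesis of Lemma 5. The total failure probability is at most $3\sum_s\delta_s<\delta$, and we work on the complementary event. There $k^*$ is never deleted, so any returned arm is $\epsilon$-optimal.

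Suppose that round $s+1$ is played. Then $\epsilon<2^{-s}$, and Lemma 5(c) gives $\Delta_{k^*}\le5\cdot2^{-s}$. Every near survivor of round $s$ thus has $\bar\Delta_k\le5\cdot2^{-s}$. By Eq. (5) and Lemma 5(b), round $s+1$ uses at most

$$
C\sum_{k:\ \bar\Delta_k\le5\cdot2^{-s}}N_k(2^{-s},\delta_s)
$$

samples. The index set is eventually empty, so the algorithm stops.

Let $s_k$ be the largest $s$ with $\bar\Delta_k\le5\cdot2^{-s}$. Then $2\le s_k\le C\log(e/\bar\Delta_k)$. Including the first round, the total number of samples is at most

$$
C\sum_k\sum_{s=1}^{s_k}N_k(2^{-s},\delta_s)\le C\sum_kN_k(2^{-s_k},\delta_{s_k})\sum_{s=1}^{s_k}4^{s-s_k}\le C\sum_kN_k(\bar\Delta_k,\delta_{s_k}).
$$

The theorem follows because $\log(e/\delta_{s_k})\le C\log\big(e\log(e/\bar\Delta_k)/\delta\big)$. $\square$

### A.4 Proofs from Section 5

*Proof of Theorem 3.* We construct the model, verify the learners' guarantees, and then bound the number of samples taken from each arm.

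**The distribution of one arm:** The covariate $Z$ contains independent uniform signs $I,A_1,A_2,\dots$. For $b\in[1/8,1/2]$, put $e_I=(1+bI)/2$. Given distinct indices $s_l$ and coefficients with $\sum_l|u_l|\le1/8$ and $\sum_l|a_l|\le1/8$, let

$$
h=\sum_lu_lA_{s_l},\qquad g=\sum_la_lA_{s_l}.
$$

The treatment $X$ is binary. The outcome $Y\in\{-1,0,1\}$ is conditionally symmetric, and

$$
e(Z)=e_I(1+h),\qquad \mathbb E[Y^2\mid X,Z]=\frac12+\frac{XIg}{1+h}.
$$

We call the arm *unperturbed* if $h=g=0$.

The propensity lies in $[7/32,27/32]$ and the outcome regressions vanish. The AIPW score is $\psi=XY/e-(1-X)Y/(1-e)$. It is bounded, and Lipschitz in $e$ for the sup norm on this range. Proposition 1 applies after rescaling $Y$. We also have $\sigma^2<8$, and we give every arm the cost $1/8$.

Using $\mathbb E[h]=\mathbb E[g]=0$ and $\mathbb E[I/e_I]=-2b/(1-b^2)$, Taylor's theorem gives

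$$
\begin{aligned}
\sigma^2&=\mathbb E\Big[\frac1{2e(1-e)}\Big]+\mathbb E\Big[\frac I{e_I}\Big]\mathbb E\Big[\frac g{(1+h)^2}\Big]\\
&=\frac2{1-b^2}+\frac{4b}{1-b^2}\sum_lu_la_l+O\Big(\sum_lu_l^2\Big),
\end{aligned}
$$

with an absolute implied constant. Hence there is an absolute constant $\lambda\in(0,1]$ with the following property.

> $(\ast)$ If $b\ge1/4$, the $a_l$ have a common sign, and $0\le u_l\le\lambda|a_l|$, then the perturbation moves $V=\sigma^2/8$ in the direction of that sign by at least $\frac1{16}\sum_lu_l|a_l|$.

**The causal model:** For all parameter values, $X$ is a fair coin, $\mathbb P(Y=0)=1/2$, and $X$ and $Y$ are marginally independent. We can therefore join $K$ arms by making $Z_1,\dots,Z_K$ conditionally independent given $(X,Y)$. We allow at most one perturbed arm. With $\mathbf Z=(Z_1,\dots,Z_K)$, we read the joint distribution as a causal Bayesian network with links $\mathbf Z\to X$, $\mathbf Z\to Y$ and $X\to Y$.

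For an unperturbed arm, $p(z\mid x,y)$ does not depend on $y$. Thus $p(y\mid x,\mathbf z)=p(y\mid x,z_k)$, where $k$ is the perturbed arm, or any arm if none is perturbed. Since $\mathbb E[Ig/(1+h)]=0$, adjustment for any single arm's covariate gives $p(y)$. It follows that $p(y\mid\operatorname{do}(x))=p(y)$ and that all $K$ adjustment sets are valid.

**Parameters and learners in Settings I and II:** We allow $h=uA_s$ and $g=aA_s$, with $0\le u\le|a|\le1/8$ and any index $s$. We add to $Z$ an independent *tag*, which equals $(u,a,s)$ with probability $q$ and is blank otherwise. We take $q=u^{1/\nu}$ in Setting I and $q=|a|^{1/\nu}$ in Setting II.

The learner estimates $b$ by the average of $I(2X-1)$, which is unbiased, and clips the estimate to $[1/8,1/2]$. It reads $h$ and $g$ from a tag if it sees one, and sets them to zero otherwise.

If $qm>\log(2/\alpha)$, a tag appears among $m$ samples with probability at least $1-\alpha/2$. Otherwise, $q^\nu\le(\log(2/\alpha)/m)^\nu$. Combining this with Hoeffding's inequality for $b$, with probability at least $1-\alpha$ we have

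$$
\|\hat\eta-\eta\|_\infty\le C\big(\log(4/\alpha)/m\big)^\nu. \tag{6}
$$

Here $\eta=(e,\mu_0,\mu_1)$ in Setting I. In Setting II, it also includes the conditional second moments.

**Parameters and learners in Settings III and IV:** There is no tag, and we put $q=0$. If $\nu>1/4$, we allow only unperturbed arms. The same estimate of $b$ then has error of order $m^{-1/2}$ under every covariate distribution.

If $\nu\le1/4$, let $p=1/\nu-2\ge2$, and take disjoint blocks of indices $\mathcal B_l$ of size $\lceil\exp(2^{lp})\rceil$ for $l\ge1$. We require $s_l\in\mathcal B_l$ and $|u_l|\le2^{-l}/8$. In Setting IV, we also require $|a_l|\le2^{-l}/8$.

To form a sup-norm $O(\rho)$-net of the propensities, discard the levels above $\log_2(1/\rho)$, list the remaining indices, and round $b$ and the remaining coefficients to multiples of $\rho/\log(e/\rho)$. The log-cardinality is

$$
O\big(\rho^{-p}+\log^2(e/\rho)\big)=O(\rho^{-p}).
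$$

In Setting IV, the same construction covers $\mathbb E[Y^2\mid X=1,Z]$. All other nuisance functions are constant. The example in Section 2.2 now gives distribution-free learners with rate $\nu$. This proves part (a).

**The instance $P^0$:** Let all arms be unperturbed, with $b_1=1/4$ and with $b_k\in[1/4,3/8]$ chosen so that $V_k=V_1+\Delta_k$. This is possible for small $\Delta_0$.

Halt the algorithm after $B$ samples, and let $B_k$ be the number taken from arm $k$. Let $E$ be the event that it has stopped by then and returned arm 1. Then $P^0(E)\ge0.65$ and $B\ge\sum_k\mathbb E^0[B_k]$. It suffices to show that $\mathbb E^0[B_k]\ge cN_k(\Delta_k,\delta)$ for each $k$.

Fix $k$. An *alternative* is a member of $\mathcal M$ that differs from $P^0$ only in arm $k$ and moves $V_k$ by at least $3\Delta_k$, upward if $k=1$ and downward otherwise. Under an alternative, arm 1 is not $\epsilon$-optimal, so $E$ has probability at most $\delta$.

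**Changing $b$:** Changing $b_k$ by $O(\Delta_k)$ gives an alternative $P'$. The likelihood of an unperturbed arm depends on $b$ only through the sign $I(2X-1)$, so the relative entropy per sample is $O(\Delta_k^2)$.

By [16, Lemma 1], $\mathbb E^0[B_k]$ times this relative entropy is at least $\operatorname{kl}(P^0(E),P'(E))$. The latter is at least $0.65\log(1/\delta)-\log2\ge\frac13\log(1/\delta)$. Therefore

$$
\mathbb E^0[B_k]\ge c\Delta_k^{-2}\log(e/\delta). \tag{7}
$$

This completes Settings III and IV when $\nu>1/4$.

**Mixtures of alternatives:** Keep $b_k$ fixed. Fix finitely many coefficients, and draw each $s_l$ independently and uniformly from its own block $\mathcal B_l$. Ignoring the tag, the likelihood ratio of one observation with respect to $P^0$ is

$$
\mathcal L_s=1+h\zeta_1+g\zeta_2,\qquad \zeta_1=\frac{X-e_I}{1-e_I},\qquad\zeta_2=2IX(2Y^2-1).
$$

Under $P^0$, the variables $\zeta_1$ and $\zeta_2$ are centered, uncorrelated and independent of the $A_i$. Their second moments are at most $3$. Thus

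$$
1\le\mathbb E^0[\mathcal L_s\mathcal L_{s'}]\le1+3\sum_l\mathbb 1\{s_l=s_l'\}(u_l^2+a_l^2).
$$

Raise this to the power $n$ and average over independent $s,s'$. The $\chi^2$ divergence between the mixture and the null distribution of $n$ observations then satisfies

$$
1+\chi^2\le\prod_l\Big(1+\frac{\exp(3n(u_l^2+a_l^2))}{|\mathcal B_l|}\Big). \tag{8}
$$

Suppose that every component of the mixture is an alternative, that $\chi^2\le0.09$, and that $(1-q)^n\ge\sqrt\delta$. The total variation distance is then at most $0.15$.

The event $E'=E\cap\{B_k\le n\}$ depends on arm $k$ only through its first $n$ observations. Their tags are all blank with probability $(1-q)^n$, independently of everything else. Under $P^0$ they are always blank. Hence

$$
\delta\ge(1-q)^n\big(P^0(E')-0.15\big).
$$

It follows that $P^0(E')\le\sqrt\delta+0.15\le0.47$, so $P^0(B_k>n)\ge0.18$ and

$$
\mathbb E^0[B_k]\ge0.18\,(n+1). \tag{9}
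$$

It remains to choose the mixtures. In each case, the $a_l$ are positive if $k=1$ and negative otherwise.

**Settings I and II:** In Setting I, take $|a|=1/8$ and $u=384\Delta_k$. In Setting II, take $|a|=(48\Delta_k/\lambda)^{1/2}$ and $u=\lambda|a|$. For small $\Delta_0$ these values are allowed, and they give alternatives by $(\ast)$.

Let $n=\lfloor\log(1/\delta)/(4q)\rfloor$. Since $q\le1/2$, we have $(1-q)^n\ge e^{-2qn}\ge\sqrt\delta$. The index $s$ is unrestricted, so we can draw it from a block large enough that Eq. (8) gives $\chi^2\le0.09$.

Eq. (9) now gives $c\Delta_k^{-1/\nu}\log(1/\delta)$ in Setting I and $c\Delta_k^{-1/(2\nu)}\log(1/\delta)$ in Setting II. Together with Eq. (7), these are the required bounds.

**Settings III and IV with $\nu\le1/4$:** Let $n\ge n_0$, where $n_0$ is a sufficiently large constant. In Setting III, use the levels with $n^\nu\le2^l\le n^{1/p}$, and set

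$$
u_l=\frac{\lambda2^{-l}}{16},\qquad|a_l|=\frac{2^{lp/2}}{16\sqrt n}.
$$

Then $\sum_l|a_l|\le1/8$, because $p\ge2$. In Setting IV, use the single level $l=\lceil\nu\log_2n\rceil$, with $|a_l|=2^{-l}/16$ and $u_l=\lambda|a_l|$.

The inequality $2^l\ge n^\nu$ is equivalent to $2^{-l}\le2^{lp/2}/\sqrt n$. In both settings, therefore, $u_l\le\lambda|a_l|$ and $|a_l|\le2^{lp/2}/(16\sqrt n)$. Eq. (8) gives

$$
1+\chi^2\le\exp\Big(\sum_{l\ge1}e^{-\frac34 2^{lp}}\Big)<1.06.
$$

By $(\ast)$, $V_k$ moves by at least $cn^{-1/2}\sum_l2^{l(p/2-1)}$ in Setting III, where the sum is over the levels used. When $p=2$, there are at least $c\log n$ such levels. When $p>2$, the highest level alone contributes $cn^{-1/p}$. In Setting IV, $V_k$ moves by at least $cn^{-2\nu}$. In every case, it moves by at least $cR(n)$.

Let $H=H_\nu(\Delta_k)$ in Setting III and $H=\Delta_k^{-1/(2\nu)}$ in Setting IV. Take $n=\lfloor c'H\rfloor$, with $c'$ and $\Delta_0$ small enough. If $n\ge n_0$, then $cR(n)\ge3\Delta_k$, and Eq. (9) gives $\mathbb E^0[B_k]\ge cH$. If $n<n_0$, then $H$ is bounded by a constant, and the same inequality follows from Eq. (7). Averaging this inequality with Eq. (7) proves part (b). $\square$

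*Proof of Corollary 2.* Use the model of Theorem 3 with two arms in Setting I. The score is bounded, and hence sub-Gaussian, and it is Lipschitz in the nuisance function for the sup norm. Applying Eq. (6) at level $\alpha/(2m^2)$ for every $m$ gives a nuisance confidence sequence of width $O(m^{-\nu}\log(em/\alpha))$.

The cross-fitted AIPW estimator with zero outcome regressions is asymptotically linear with this score. Indeed, $\mathbb E[Y\mid X,Z]=0$. Given the training fold, the difference between the fitted and true scores therefore has mean zero and variance $O(\|\hat e-e\|_\infty^2)$, which tends to zero in probability. Thus the assumptions of [18, Theorem 3] hold, with constants uniform over the model.

Take gap $\Delta$, $\epsilon=\Delta/2$ and $\delta=0.1$. Eq. (1) is then $O(\Delta^{-\beta}\log^\beta(1/\Delta))$, whereas Theorem 3 requires $c\Delta^{-1/\nu}$ samples. Since $1/\nu>\beta$ for $\nu<1/2$, these are incompatible as $\Delta\to0$. $\square$
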